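\documentclass{article}
\usepackage[a4paper, total={6in, 8.6in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,graphicx}
\usepackage{algorithm,algpseudocode}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hL}{\hat{\mathcal{L}}}
\newcommand{\Proj}{\mathrm{Proj}_{\mathcal{C}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Gaussian Width Bound for\\
Differentially Private Stochastic Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Su, Zhao and Wang (2023): over a convex set of diameter $M$ and Gaussian width $G$, Differentially Private Stochastic Convex Optimization (DP-SCO) with $L$-Lipschitz losses admits excess population risk $O(\frac{LM}{\sqrt n}+\frac{LG\sqrt{\log(1/\delta)}}{n\epsilon})$. The idea is to average the Euclidean projection over a Gaussian shift. Gradient noise then costs only what it would cost in dimension $G^2/M^2$, and privacy follows from the Gaussian mechanism alone. The proof needs none of the original conditions on smoothness, Hessian rank or sample size, and the strongly convex bound follows from it. It also avoids the privacy theorem for objective perturbation on which the original proof rests. We show that this theorem fails in the generality in which it was used.
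\end{abstract}

\section{Introduction}
A model trained on personal records can reveal those records, and differential privacy (DP) \cite{dmns} is the standard way to limit what it reveals. For stochastic convex optimization over the unit Euclidean ball of $\R^d$, the cost of this protection is understood: the optimal excess population risk is of order $\frac1{\sqrt n}+\frac{\sqrt{d\log(1/\delta)}}{n\epsilon}$ \cite{bftt,fkt}. Many constraint sets are much smaller than the ball. The main theorem of Su, Zhao and Wang \cite[Theorems 1 and 2]{szw} replaces $\sqrt d$ by the Gaussian width of the set, which is $O(\sqrt{\log d})$ for the $\ell_1$ ball.

The only proof we know of is the original one. It perturbs the objective, minimizes it to a carefully chosen accuracy, perturbs the result again and projects. Its hardest step is imported. That step is the privacy of objective perturbation, a change-of-variables argument with Jacobian determinants, which brings in conditions on the Hessian of the loss. In this paper we remove that step. Our contributions are the following.

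\smallskip
\noindent{\bf 1.} We prove the Gaussian width bound for every convex Lipschitz loss and every sample size (Theorems \ref{thm:priv} and \ref{thm:main}). The proof consists of three short lemmas and a geometric series. Apart from textbook convexity, it uses only the composition of Gaussian mechanisms.

\smallskip
\noindent{\bf 2.} We deduce the strongly convex bound of \cite[Theorems 3 and 4]{szw}, again without smoothness or a condition on $n$ (Theorem \ref{thm:sc}).

\smallskip
\noindent{\bf 3.} Since our algorithm differs from the one in \cite{szw}, we also examine the two statements made there about that algorithm. Its risk bound follows in a few lines from one of our lemmas (Theorem \ref{thm:objp}). Its privacy guarantee is false as stated (Theorem \ref{thm:counter}), so a proof of the main theorem at full strength has to change the algorithm.

\smallskip
Item 1 does not depend on items 2 and 3. The lower bound and the $\ell_p^d$ results of \cite{szw} are separate theorems, which we do not treat.

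\section{Related Work}
We discuss the results closest to ours and the sources of the ideas we use. Table \ref{tab:1} compares the bounds.

\smallskip
\noindent{\bf Private optimization with Gaussian width.} Talwar, Thakurta and Zhang \cite{ttz} introduced width bounds for empirical risk minimization (ERM), through both objective perturbation and noisy Mirror Descent. Their Mirror Descent theorem takes as input a potential that is strongly convex in the norm of an auxiliary body. Its bound depends on the width of that body and on the range of the potential, and these are supplied set by set. We use one construction for all sets. For the population risk, \cite{amid} obtain a bound with the help of public data, and \cite{szw} state the bound proved here.

\smallskip
\noindent{\bf Objective perturbation.} The method is due to \cite{cms}, with a Gaussian version in \cite{kst} and approximate versions in \cite{iyengar,bftt}. Redberg, Koskela and Wang \cite{rkw} and Agarwal et al.\ \cite{akst} noticed that the usual privacy proof overlooks the dependence of the minimizer on the noise, and repaired it for generalized linear models. The recent dimension-free analysis of \cite{wa} also assumes such models. The discovery of the gap belongs to \cite{rkw,akst}. Theorem \ref{thm:counter} adds a counterexample under the hypotheses of \cite{szw}.

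\smallskip
\noindent{\bf Smoothing and localization.} Gaussian smoothing of a potential is a familiar tool in online learning. In particular, Abernethy et al.\ \cite{alst} bound the trace of the Hessian of the smoothed support function of the simplex by an expected Gaussian maximum. Our inequality \eqref{eq:key} is a derivative-free analogue for arbitrary sets. Our outer loop is the iterative localization of Feldman, Koren and Talwar \cite{fkt}. The closest algorithm to ours is that of Asi et al.\ \cite{afkt}, who combine localization with noisy Mirror Descent in $\ell_p$ geometry (see also \cite{kll}). Our inner loop is a form of regularized dual averaging \cite{xiao} with the weights of \cite{lsb}. What we add is the observation that the smoothed potential, kept fixed through all phases, yields the Gaussian width bound with no logarithmic loss.

\begin{table}[t]
\centering
\resizebox{\textwidth}{!}{%
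\begin{tabular}{|l|l|l|l|l|}
\hline
Methods & Problem & Needed besides Lipschitz & Convex & Strongly convex\\ \hline
\cite{ttz} & ERM & Suitable potential, or smoothness & $\frac{G}{n\epsilon}$ & $\frac{G^2}{n^2\epsilon^2}$\\[1ex] \hline
\cite{szw} (*) & SCO & Smoothness, $n$ large & $\frac{G}{n\epsilon}+\frac1{\sqrt n}$ & $\frac{G^2}{n^2\epsilon^2}+\frac1n$\\[1ex] \hline
{\bf This paper} & SCO & Nothing & $\frac{G}{n\epsilon}+\frac1{\sqrt n}$ & $\frac{G^2}{n^2\epsilon^2}+\frac1n$\\[1ex] \hline
\end{tabular}}
\caption{Excess risk under $(\epsilon,\delta)$-DP over a set of Gaussian width $G$, with logarithms and other parameters suppressed. (*): See Theorem \ref{thm:counter} concerning privacy.}
\label{tab:1}
\end{table}

\section{Preliminaries}
Throughout, $\|\cdot\|$ is the Euclidean norm, $Z\sim\mathcal N(0,\mathbb I_d)$, and $\cC\subset\R^d$ is a compact convex set of diameter $M>0$. After a translation we assume $0\in\cC$. We take $0<\epsilon\le1$ and $0<\delta\le\frac12$. Remark \ref{rem:delta} extends the main theorem to larger $\delta$.

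\begin{definition}[Differential privacy \cite{dmns}]
An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in E]\le e^\epsilon\Pr[\mathcal A(D')\in E]+\delta$ for every event $E$ and all datasets $D,D'$ that differ in one record.
\end{definition}

\begin{lemma}[Gaussian composition \cite{bs}]\label{lem:gauss}
Suppose $m$ adaptively chosen vector queries, each of $\ell_2$-sensitivity at most $a$, are answered with independent $\mathcal N(0,\sigma^2\mathbb I_d)$ noise. With $\mu=a\sqrt m/\sigma$, the sequence of answers is $(\frac{\mu^2}2+\mu\sqrt{2\log(1/\delta)},\,\delta)$-DP.
\end{lemma}

\begin{definition}[DP-SCO]
The input consists of $n$ independent samples from an unknown distribution $\mathcal D$. The population risk of a loss $\ell$ is $\cL(\theta)=\E_{x\sim\mathcal D}\,\ell(\theta,x)$, and $\theta^*$ is a minimizer of $\cL$ on $\cC$. We seek a DP output $\hat\theta\in\cC$ with small excess risk $\E\cL(\hat\theta)-\cL(\theta^*)$, the expectation being over the data and the algorithm. The average loss on a batch $S$ is denoted by $\hL(\theta,S)$.
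\end{definition}

\begin{definition}[Gaussian width]
The Gaussian width of $\cC$ is $G=\E\max_{\theta\in\cC}\ip Z\theta$.
\end{definition}

\begin{definition}[Strong convexity]
A function $f$ is $\lambda$-strongly convex if $f(tu+(1-t)v)\le tf(u)+(1-t)f(v)-\frac\lambda2t(1-t)\|u-v\|^2$ for all $u,v$ and $t\in[0,1]$. The same definition applies to any other norm.
\end{definition}

We use two standard facts \cite[Chapter 5]{beck}. First, the minimizer $u$ of such an $f$ on a convex set satisfies the quadratic growth bound $f(v)\ge f(u)+\frac\lambda2\|v-u\|^2$ on that set. Second, a proper closed convex function is $1$-strongly convex if and only if its Fenchel conjugate is $1$-smooth, that is, has a $1$-Lipschitz gradient.

\section{DP-SCO with Gaussian Width}\label{sec:main}
\subsection{General Convex Case}
We first explain the idea. Noisy gradient methods have an immediate privacy proof, but their usual analysis pays for the dimension: adding noise $\tau Z$ raises the potential $\frac12\|z\|^2$ by $d\tau^2/2$ on average. We therefore change the potential. With $s=M^2/G$, let
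\[
\psi(z)=\max_{\theta\in\cC}\Big\{\ip z\theta-\tfrac12\|\theta\|^2\Big\},\qquad \Psi(z)=\E\,\psi(z+sZ).
\]
Clearly $\psi(z+v)\le\psi(z)+\max_{\theta\in\cC}\ip v\theta$. Since the variances of independent Gaussians add, and $\sqrt{s^2+\tau^2}\le s+\frac{\tau^2}{2s}$, we get
\begin{equation}\label{eq:key}
\E\,\Psi(z+\tau Z)=\E\,\psi\big(z+\sqrt{s^2+\tau^2}\,Z\big)
\le\Psi(z)+\big(\sqrt{s^2+\tau^2}-s\big)G\le\Psi(z)+\frac{w\tau^2}2,
\end{equation}
where $w=G^2/M^2$. Thus $w$ takes the place of $d$. The function $\psi$ is convex and $1$-smooth, with $\nabla\psi=\Proj$. Hence $\Psi$ is also convex and $1$-smooth, and its gradient is the \emph{smoothed projection}
\[
P(z)=\nabla\Psi(z)=\E\,\Proj(z+sZ)\in\cC.
\]

Algorithm \ref{alg:1} is a noisy gradient method that uses $P$ in place of the projection. Each phase takes a fresh batch and alternates a gradient step with a pull toward the point where the phase began. The pull makes the iterates approach a regularized empirical minimizer, and such minimizers generalize.

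\begin{assumption}\label{ass:1}
For every $x$, the loss $\ell(\cdot,x)$ is convex and $L$-Lipschitz on $\cC$ with respect to $\|\cdot\|$.
\end{assumption}

We write $\nabla\ell(\theta,x)$ for a fixed choice of subgradient of norm at most $L$, and $\nabla\hL$ for its batch average. Such a subgradient exists because $\min_{v\in\cC}\{\ell(v,x)+L\|\theta-v\|\}$ is a convex $L$-Lipschitz extension of the loss to $\R^d$. By discarding at most half of the data, we may assume that $n$ is a power of two.

\begin{algorithm}[ht]
\caption{Phased noisy gradient method with smoothed projection}\label{alg:1}
\begin{algorithmic}[1]
\State {\bf Input:} $n=2^k$ samples, loss $\ell$, set $\cC$, privacy parameters $\epsilon,\delta$.
\State Set $c_0=0$ and $\rho=\big(\frac1n+\frac{16w\log(1/\delta)}{n^2\epsilon^2}\big)^{1/2}$.
\For{$i=1,\dots,k$}
\State Take a batch $S_i$ of $m_i=2^{-i}n$ unused samples.
\State Set $\eta_i=8^{-i}\frac{M}{L\rho}$, $\sigma_i^2=\frac{16L^2\log(1/\delta)}{m_i\epsilon^2}$ and $z_0=c_{i-1}$.
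\For{$t=1,\dots,m_i$}
\State $y_t=(1-\gamma_t)z_{t-1}+\gamma_tc_{i-1}$, where $\gamma_t=\frac2{t+1}$.
\State $z_t=y_t-\gamma_t\eta_i\big(\nabla\hL(P(y_t),S_i)+\sigma_iZ_t\big)$, with fresh $Z_t\sim\mathcal N(0,\mathbb I_d)$.
\EndFor
\State Set $c_i=z_{m_i}$.
\EndFor
\State \Return $\hat\theta=P(c_k)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:priv}
Under Assumption \ref{ass:1}, Algorithm \ref{alg:1} is $(\epsilon,\delta)$-DP.
\end{theorem}

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass:1}, the output of Algorithm \ref{alg:1} satisfies
\[
\E\cL(\hat\theta)-\cL(\theta^*)\le35LM\rho\le35\left(\frac{LM}{\sqrt n}+\frac{4LG\sqrt{\log(1/\delta)}}{n\epsilon}\right).
\]
\end{theorem}

\begin{remark}
This is the rate of \cite[Theorem 2]{szw}. That theorem also assumes a twice differentiable $\beta$-smooth loss, $n\gtrsim\sqrt{d\log(1/\delta)}/\epsilon$, and $n\ge r^2\beta^2M^2/(\epsilon L)^2$, where $r$ is the smaller of $d$ and twice the maximal rank of the Hessian. We need none of these. Our algorithm has two loops where objective perturbation has one call to an optimizer, but its analysis involves no output density, Jacobian or second perturbation.
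\end{remark}

\begin{remark}\label{rem:mc}
The algorithm and its analysis are unchanged if $M$ and $G$ are replaced by upper bounds. Moreover, $P$ need not be computed exactly. Averaging $n^3$ sampled projections for each evaluation preserves Theorem \ref{thm:priv}, and Theorem \ref{thm:main} up to a constant (Appendix \ref{app:rem}). This implementation uses $O(n^2)$ sample gradients and $O(n^4)$ projections. We have not tried to optimize these counts.
\end{remark}

\begin{remark}\label{rem:delta}
The same rate is attainable for $\frac12<\delta<1$, by mixing Algorithm \ref{alg:1} with a non-private algorithm (Appendix \ref{app:rem}).
\end{remark}

\subsection{Strongly Convex Case}
We now take $\cC$ to be a convex body symmetric about the origin, with Minkowski norm $\|v\|_\cC=\min\{r\ge0:v\in r\cC\}$.

\begin{assumption}\label{ass:2}
Assumption \ref{ass:1} holds, and each $\ell(\cdot,x)$ is $\Delta$-strongly convex on $\cC$ with respect to $\|\cdot\|_\cC$.
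\end{assumption}

A point with small excess risk now locates the optimum within a small copy of $\cC$, whose width and diameter are smaller by the same factor. We can therefore restart Algorithm \ref{alg:1} on shrinking sets, in the manner of \cite{jn}. To guard against unlucky runs we choose among five outputs by the majority rule of \cite{ny,hs}. Related uses of that rule appear in \cite{ddxz,alt}.

\begin{theorem}\label{thm:sc}
Under Assumption \ref{ass:2}, for every $n$ there is an $(\epsilon,\delta)$-DP algorithm with
\[
\E\cL(\hat\theta)-\cL(\theta^*)=O\left(\frac{L^2M^2}{\Delta n}+\frac{L^2G^2\log(1/\delta)}{\Delta n^2\epsilon^2}\right).
\]
\end{theorem}

\section{Objective Perturbation Revisited}\label{sec:objp}
Algorithm 1 of \cite{szw} has parameters $\lambda>0$ and $\alpha\ge0$. It draws independent vectors $\xi\sim\mathcal N(0,\nu_1^2\mathbb I_d)$ and $H\sim\mathcal N(0,\nu_2^2\mathbb I_d)$, where
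\[
\nu_1^2=\frac{128L^2\log(2.5/\delta)}{\epsilon^2},\qquad \nu_2^2=\frac{64\alpha\log(2.5/\delta)}{\lambda\epsilon^2}.
\]
It finds $\theta_2\in\cC$ minimizing $\mathcal J(\theta)=\hL(\theta,D)+\ip\xi\theta/n+\lambda\|\theta\|^2$ to within $\alpha$, and returns $\hat\theta=\Proj(\theta_2+H)$. Its risk bound is correct, and needs no lower bound on $n$.

\begin{theorem}\label{thm:objp}
Under Assumption \ref{ass:1}, let $\lambda=\frac L{\sqrt nM}$ and $\alpha\le\min\big\{\frac{LM}{n^{3/2}},\frac{\epsilon^2LM^3}{G^2\log(1/\delta)n^{5/2}}\big\}$. Then this algorithm has excess risk $O\big(\frac{LM}{\sqrt n}+\frac{LG\sqrt{\log(1/\delta)}}{n\epsilon}\big)$.
\end{theorem}

Its privacy guarantee, however, fails even for Hessians of rank at most one.

\begin{theorem}\label{thm:counter}
Fix $0<\epsilon<1$ and $0<\delta<e^{-32}(1-e^{-\epsilon})$. For all large $n$, there are a set $\cC\subset\R^{n+1}$ and a convex loss satisfying all hypotheses of \cite[Theorems 1 and 2]{szw} for which this algorithm, with $\lambda=\frac L{\sqrt nM}$ and any sufficiently small $\alpha\ge0$, is not $(\epsilon,\delta)$-DP.
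\end{theorem}

\begin{remark}
The example is asymptotic and requires very large $n$. Its loss is not a generalized linear model, so it is consistent with \cite{rkw,akst}.
\end{remark}

\begin{thebibliography}{99}\small
\bibitem{alst} J. Abernethy, C. Lee, A. Sinha, A. Tewari. Online linear optimization via smoothing. COLT, 2014.
\bibitem{akst} N. Agarwal, S. Kale, K. Singh, A. Thakurta. Differentially private and lazy online convex optimization. COLT, 2023.
\bibitem{amid} E. Amid et al. Public data-assisted mirror descent for private model training. ICML, 2022.
\bibitem{afkt} H. Asi, V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: optimal rates in $\ell_1$ geometry. ICML, 2021.
\bibitem{alt} H. Asi, D. Liu, K. Tian. Private stochastic convex optimization with heavy tails: near-optimality from simple reductions. arXiv:2406.02789, 2024.
\bibitem{bftt} R. Bassily, V. Feldman, K. Talwar, A. Thakurta. Private stochastic convex optimization with optimal rates. NeurIPS, 2019.
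\bibitem{beck} A. Beck. \emph{First-Order Methods in Optimization}. SIAM, 2017.
\bibitem{be} O. Bousquet, A. Elisseeff. Stability and generalization. JMLR, 2002.
\bibitem{bs} M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.
\bibitem{cms} K. Chaudhuri, C. Monteleoni, A. Sarwate. Differentially private empirical risk minimization. JMLR, 2011.
\bibitem{ddxz} D. Davis, D. Drusvyatskiy, L. Xiao, J. Zhang. From low probability to high confidence in stochastic convex optimization. arXiv:1907.13307, 2019.
\bibitem{dmns} C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
\bibitem{fkt} V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: optimal rates in linear time. STOC, 2020.
\bibitem{hs} D. Hsu, S. Sabato. Loss minimization and parameter estimation with heavy tails. JMLR, 2016.
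\bibitem{iyengar} R. Iyengar, J. Near, D. Song, O. Thakkar, A. Thakurta, L. Wang. Towards practical differentially private convex optimization. IEEE S\&P, 2019.
\bibitem{jn} A. Juditsky, Y. Nesterov. Deterministic and stochastic primal-dual subgradient algorithms for uniformly convex minimization. Stochastic Systems, 2014.
\bibitem{kst} D. Kifer, A. Smith, A. Thakurta. Private convex empirical risk minimization and high-dimensional regression. COLT, 2012.
\bibitem{kll} J. Kulkarni, Y. T. Lee, D. Liu. Private non-smooth ERM and SCO in subquadratic steps. NeurIPS, 2021.
\bibitem{lsb} S. Lacoste-Julien, M. Schmidt, F. Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.
\bibitem{ny} A. Nemirovski, D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{ntz} A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: the sparse and approximate cases. STOC, 2013.
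\bibitem{rkw} R. Redberg, A. Koskela, Y.-X. Wang. Improving the privacy and practicality of objective perturbation for differentially private linear learners. NeurIPS, 2023.
\bibitem{ssss} S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Stochastic convex optimization. COLT, 2009.
\bibitem{szw} J. Su, C. Zhao, D. Wang. Differentially private stochastic convex optimization in (non)-Euclidean space revisited. UAI, 2023. Numbering follows arXiv:2303.18047.
\bibitem{ttz} K. Talwar, A. Thakurta, L. Zhang. Private empirical risk minimization beyond the worst case: the effect of the constraint set geometry. arXiv:1411.5417, 2014.
\bibitem{wa} A. Watkins, R. Arora. Differential privacy of gradient descent on perturbed objectives. arXiv:2610.02716, 2026.
\bibitem{xiao} L. Xiao. Dual averaging methods for regularized stochastic learning and online optimization. JMLR, 2010.
\end{thebibliography}

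\appendix
\section{Omitted Proofs in Section \ref{sec:main}}
\subsection{Proof of Theorem \ref{thm:priv}}
\begin{proof}
A record belongs to at most one batch $S_i$. The algorithm reads that batch only through $m_i$ noisy gradients, each of sensitivity $2L/m_i$. Lemma \ref{lem:gauss} applies with $\mu=\epsilon/(2\sqrt{\log(1/\delta)})$, and $\frac{\epsilon^2}{8\log(1/\delta)}+\frac\epsilon{\sqrt2}\le\epsilon$. Earlier phases do not depend on the record, and later phases are post-processing.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Let $\Psi^*$ be the Fenchel conjugate of $\Psi$. For $u\in\cC$ and $z\in\R^d$, we measure progress by the Fenchel--Young gap
\[
B(u,z)=\Psi^*(u)+\Psi(z)-\ip zu\ \ge0 .
\]
Since $\Psi$ is $1$-smooth, $B(\cdot,z)$ is closed and $1$-strongly convex. It vanishes at $P(z)=\nabla\Psi(z)$, so
\begin{equation}\label{eq:growth}
B(u,z)\ge\tfrac12\|u-P(z)\|^2 .
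\end{equation}

\begin{lemma}[One step]\label{lem:step}
For $u\in\cC$, $z,v\in\R^d$ and $\tau\in\R$, we have $B(u,0)\le2M^2$ and
\[
\E\,B(u,z+v+\tau Z)\le B(u,z)+\ip v{P(z)-u}+\tfrac12\big(\|v\|^2+w\tau^2\big).
\]
\end{lemma}
\begin{proof}
Jensen's inequality gives $\Psi\ge\psi$, so $\Psi^*(u)\le\psi^*(u)=\frac12\|u\|^2\le M^2$. Also $\Psi(0)\le sG=M^2$. This proves the first claim. By \eqref{eq:key} and smoothness,
$\E\Psi(z+v+\tau Z)\le\Psi(z)+\ip v{P(z)}+\frac12\|v\|^2+\frac12w\tau^2$. The remaining terms of $B$ are affine in $z$, and the second claim follows.
\end{proof}

The next lemma shows that a phase ends close to a regularized empirical minimizer.

\begin{lemma}[One phase]\label{lem:phase}
Consider a phase with fixed starting point $c$, fixed batch $S$ and parameters $m,\eta,\sigma$. Let $f=\hL(\cdot,S)$, and let $u$ minimize $f+B(\cdot,c)/\eta$ on $\cC$. Then
\[
\E\,B(u,z_m)\le 2\eta^2(L^2+w\sigma^2)/m .
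\]
\end{lemma}
\begin{proof}
Put $\theta_t=P(y_t)$ and $V=\eta^2(L^2+w\sigma^2)$. The function $z\mapsto B(u,z)-B(\theta_t,z)$ is affine. At $y_t$ it equals $B(u,y_t)$. At $z_{t-1}$ it is at most $B(u,z_{t-1})$. At $c$ it is at most $\eta(f(\theta_t)-f(u))$, by the choice of $u$. Hence
\[
B(u,y_t)\le(1-\gamma_t)B(u,z_{t-1})+\gamma_t\eta\,\big(f(\theta_t)-f(u)\big).
\]
Lemma \ref{lem:step} and the inequality $\ip{\nabla f(\theta_t)}{\theta_t-u}\ge f(\theta_t)-f(u)$ give
\[
\E_{Z_t}B(u,z_t)\le B(u,y_t)-\gamma_t\eta\,\big(f(\theta_t)-f(u)\big)+\gamma_t^2V/2 .
\]
When we add these, the terms in $f$ cancel. So $e_t=\E B(u,z_t)$ satisfies
\begin{equation}\label{eq:rec}
e_t\le(1-\gamma_t)e_{t-1}+\gamma_t^2V/2 .
\end{equation}
As $\gamma_t=\frac2{t+1}$, this implies $t(t+1)e_t\le(t-1)t\,e_{t-1}+2V$. Summing gives $e_m\le2V/(m+1)$.
\end{proof}

The last lemma is the classical stability argument \cite{be,ssss}, which we include with its proof.

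\begin{lemma}[Stability]\label{lem:stab}
Let $Q:\cC\to\R$ be closed and $\lambda$-strongly convex, let $S=(x_1,\dots,x_m)\sim\mathcal D^m$, and let $u$ minimize $\hL(\cdot,S)+Q$ on $\cC$. For every fixed $v\in\cC$,
\[
\E[\cL(u)+Q(u)]\le\cL(v)+Q(v)+\frac{2L^2}{\lambda m}.
\]
\end{lemma}
\begin{proof}
Let $u'$ be the minimizer after $x_j$ is replaced by an independent copy. The two objectives differ by a $\frac{2L}m$-Lipschitz function, so adding their quadratic growth bounds gives $\lambda\|u-u'\|^2\le\frac{2L}m\|u-u'\|$. Since $u'$ has the law of $u$ and is independent of $x_j$,
\[
\E\cL(u)=\E\,\ell(u',x_j)\le\E\,\ell(u,x_j)+\frac{2L^2}{\lambda m}.
\]
Now average over $j$ and use $\hL(u,S)+Q(u)\le\hL(v,S)+Q(v)$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:main}}]
Let $u_0=\theta^*$, and for $i\ge1$ let $u_i$ minimize $\hL(\cdot,S_i)+B(\cdot,c_{i-1})/\eta_i$ on $\cC$. Since $(L^2+w\sigma_i^2)/m_i\le4^iL^2\rho^2$, Lemma \ref{lem:phase} gives
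\begin{equation}\label{eq:b}
\E\,B(u_i,c_i)\le2\cdot16^{-i}M^2 .
\end{equation}
By Lemma \ref{lem:step}, this also holds for $i=0$. The batch $S_i$ is independent of $(u_{i-1},c_{i-1})$. Condition on this pair and apply Lemma \ref{lem:stab} with $v=u_{i-1}$ and $Q=B(\cdot,c_{i-1})/\eta_i\ge0$. Using \eqref{eq:b} and $1/n\le\rho^2$, we obtain
\[
\E\cL(u_i)-\E\cL(u_{i-1})\le\frac{\E B(u_{i-1},c_{i-1})}{\eta_i}+\frac{2\eta_iL^2}{m_i}\le(32+1)\,2^{-i}LM\rho .
\]
Summing over $i$ gives $\E\cL(u_k)-\cL(\theta^*)\le33LM\rho$. Finally, \eqref{eq:growth} and \eqref{eq:b} give $\E\|\hat\theta-u_k\|\le2M/n^2\le2M\rho$, and $\cL$ is $L$-Lipschitz.
\end{proof}

\subsection{Proofs for Remarks \ref{rem:mc} and \ref{rem:delta}}\label{app:rem}
\begin{proof}[Sampled projections]
Privacy is unaffected, since the sampling uses no data. An average $\tilde\theta_t$ of $n^3$ independent copies of $\Proj(y_t+sZ)$ lies in $\cC$ and satisfies $\E\|\tilde\theta_t-\theta_t\|\le Mn^{-3/2}$. Moreover,
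\[
\ip{\nabla f(\tilde\theta_t)}{\theta_t-u}\ge f(\theta_t)-f(u)-2L\|\tilde\theta_t-\theta_t\| .
\]
Hence \eqref{eq:rec} holds for the sequence $e_t-2\eta LMn^{-3/2}$. Since $\rho n^{3/2}\ge n\ge2^i$, we have $2\eta_iLMn^{-3/2}\le2\cdot16^{-i}M^2$, so the bound \eqref{eq:b} at most doubles. Sampling the final projection adds at most $LMn^{-3/2}$ to the risk.
\end{proof}

\begin{proof}[The case $\delta>\frac12$]
With probability $2\delta-1$, return the minimizer of $\hL(\theta,D)+\frac L{M\sqrt n}\|\theta\|^2$ on $\cC$. Its excess risk is at most $2LM/\sqrt n$ by Lemma \ref{lem:stab}. Otherwise run Algorithm \ref{alg:1} with parameters $(\epsilon,\frac12)$. The mixture is $(\epsilon,\delta)$-DP because $(2\delta-1)+\frac12(2-2\delta)=\delta$. Its excess risk is $O(\frac{LM}{\sqrt n}+(1-\delta)\frac{LG}{n\epsilon})$, and $1-\delta\le\sqrt{\log(1/\delta)}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sc}}
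\begin{proof}
Strong convexity at the midpoint of two opposite boundary points of $\cC$ gives $\Delta\le LM$. If $n<6$, any fixed output therefore suffices. Otherwise let $N=2^k$ be the largest power of two with $6N\le n$, and let $A$ be the right-hand side of Theorem \ref{thm:main} for $N$ samples. Suppose a compact convex set $K\subseteq\cC$ lies in a translate of $r\cC$. Its diameter and width are at most $rM$ and $rG$. So Algorithm \ref{alg:1}, run on $K$ with $2^{-j}N$ samples, has excess risk at most $2^jrA$ relative to the optimum on $K$.

Put $r_j=16^jA/\Delta$ and $K_k=\cC$, noting that $r_k\ge1$. For $j=k,\dots,1$, run Algorithm \ref{alg:1} on $K_j$ five times, with fresh batches of size $2^{-j}N$. Select an output $p_j$ that is within $\|\cdot\|_\cC$-distance $\frac23r_{j-1}$ of at least three outputs, counting itself. If there is none, select the first output. Set $K_{j-1}=\cC\cap(p_j+r_{j-1}\cC)$. Finally, return the result of a run on $K_0$ with $N$ fresh samples. At most $6N$ records are used, each in one run, so the procedure is $(\epsilon,\delta)$-DP.

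Let $v_j$ minimize $\cL$ on $K_j$, and condition on everything before stage $j$. The excess risks $X_1,\dots,X_5$ of the five outputs over $v_j$ are independent and nonnegative, with means at most $a_j=32^jA^2/\Delta$. Call an output \emph{far} if its $\|\cdot\|_\cC$-distance from $v_j$ exceeds $r_{j-1}/3$. By quadratic growth and Markov's inequality, this has probability at most $q_j=18a_j/(\Delta r_{j-1}^2)=O(8^{-j})$.

If at most two outputs are far, the others all qualify for selection, and $p_j$ is within $\frac23r_{j-1}$ of one of them. Then $v_j\in K_{j-1}$, so $\cL(v_{j-1})\le\cL(v_j)$. In every case $\cL(v_{j-1})\le\cL(p_j)$. Consequently
\[
\cL(v_{j-1})-\cL(v_j)\le\sum_{h=1}^5X_h\,\mathbf 1\{\text{at least two outputs other than the $h$-th are far}\}.
\]
By independence, the right side has mean at most $5\binom42a_jq_j^2=O(2^{-j}A^2/\Delta)$. Summing over $j$ and adding $r_0A=A^2/\Delta$ for the last run gives excess risk $O(A^2/\Delta)$. This is the claimed bound.
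\end{proof}

\section{Omitted Proofs in Section \ref{sec:objp}}
\subsection{Proof of Theorem \ref{thm:objp}}
\begin{proof}
We use the decomposition of \cite{szw}, but count the noise as part of the regularizer, so that $\|\xi\|$ never appears. Let $\theta_1$ minimize $\mathcal J$ on $\cC$. Apply Lemma \ref{lem:stab} with $Q(\theta)=\ip\xi\theta/n+\lambda\|\theta\|^2$ and $v=\theta^*$, and then average over $\xi$. This gives
\[
\E\cL(\theta_1)-\cL(\theta^*)\le\frac{\nu_1G}n+\lambda M^2+\frac{L^2}{\lambda n}=\frac{\nu_1G}n+\frac{2LM}{\sqrt n}.
\]
Quadratic growth gives $\|\theta_2-\theta_1\|^2\le\alpha/\lambda\le M^2/n$. As in \cite{ntz,szw}, optimality of the projection gives $\|\hat\theta-\theta_2\|^2\le\ip H{\hat\theta-\theta_2}$. Since $H$ is independent of $\theta_2$, the mean of this is at most $\nu_2G=O(M^2/n)$. Thus $\E\|\hat\theta-\theta_1\|=O(M/\sqrt n)$, and $\cL$ is $L$-Lipschitz.
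\end{proof}

\subsection{Proof of Theorem \ref{thm:counter}}
\begin{proof}
Take $L=1$, $\beta=\epsilon\sqrt n/2$ and $a=16\nu_1/\sqrt{2n\log n}$. For large $n$ and $x\in\{0,1\}$, define
\[
\cC=\Big\{\theta\in\R_{\ge0}^n:\sum_j\theta_j\le a\Big\}\times\big[0,\sqrt{1-2a^2}\big],\qquad
\ell(\theta,x)=\frac{x\beta}{3a}\sum_{j=1}^n\Big(\theta_j-\frac a2\Big)_+^3 .
\]
Then $M=1$ and $\lambda=n^{-1/2}$. The loss is convex and twice continuously differentiable. On $\cC$, at most one of $\theta_1,\dots,\theta_n$ exceeds $a/2$. So the Hessian has rank at most one and norm at most $\beta$, and the gradient has norm at most $\beta a/4$, which tends to $0$. Hence $r=2$, and the conditions $\beta\le\epsilon n\lambda/r$ and $n\ge r^2\beta^2M^2/(\epsilon L)^2$ of \cite{szw} hold with equality. The Lipschitz condition and $n\gtrsim\sqrt{d\log(1/\delta)}/\epsilon$ hold for large $n$.

Let $\alpha=0$, and consider the neighboring datasets $(x,0,\dots,0)$ for $x=0,1$. The objective separates over the two factors of $\cC$. Let $p_x$ be the probability that the first $n$ coordinates of the output form one of the vertices $a\mathbf e_1,\dots,a\mathbf e_n$. In these coordinates, the gradient of $n\mathcal J$ at $a\mathbf e_j$ is
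\[
\xi+\Big(2\sqrt n\,a+\frac{x\beta a}4\Big)\mathbf e_j=\xi+\nu_1t_x\mathbf e_j,\qquad t_x=\frac{32+2\epsilon x}{\sqrt{2\log n}} .
\]
This vertex is optimal exactly when $\xi_j+\nu_1t_x\le0$ and $\xi_j+\nu_1t_x\le\xi_h$ for all other $h\le n$. Write $\varphi,\Phi$ for the standard normal density and distribution function, and $Y$ for the maximum of $n$ independent standard normals. Then
\[
p_x=n\int_0^\infty\varphi(y+t_x)\Phi(y)^{n-1}\,dy=\E\big[e^{-t_xY-t_x^2/2}\,\mathbf 1\{Y\ge0\}\big].
\]
Since $Y/\sqrt{2\log n}\to1$ in probability, bounded convergence gives $p_x\to e^{-32-2\epsilon x}$. Therefore $p_0-e^\epsilon p_1\to e^{-32}(1-e^{-\epsilon})>\delta$, and privacy fails for all large $n$.

Fix such an $n$. For $\alpha>0$ the output is within $\sqrt{\alpha/\lambda}+\|H\|$ of the exact minimizer, so it converges to that minimizer in probability as $\alpha\to0$. The DP inequality is equivalent to its version for continuous $[0,1]$-valued test functions, and hence passes to such limits. It must therefore fail for all sufficiently small $\alpha$ as well.
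\end{proof}

\end{document}
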